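# A Short Proof of Global Convergence for Adaptive Identification under Saturated Output Observations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short proof of the convergence theorems of Zhang and Guo for their projection-free identification algorithm with saturated observations. Their hypotheses are a known bound on the parameter, bounded jumps of the saturation, martingale difference noise, and a mean observation whose slope is locally bounded above and away from zero, uniformly in time. Under these hypotheses, we prove their parameter error bound. We also prove that the average regret tends to zero almost surely whenever the regressors have a bounded empirical moment of some order $\alpha>2$. The proof consists of one explicit nonnegative supermartingale and one truncation inequality. It uses no martingale estimation theorem, and it needs only bounded conditional variances of the noise, where the original proof needs a higher moment. An example shows that $\alpha=2$ does not suffice.**

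## I. INTRODUCTION

Many sensors and economic records report a quantity exactly only while it stays in a given range ([1], [2]). Estimating a model from such data, and predicting with it online, leads to the system

$$y_{k+1}=\phi_k^T\theta+e_{k+1},\qquad s_{k+1}=S_k(y_{k+1}),\qquad k\ge 0. \tag{1}$$

Here $\theta\in\mathbb R^m$ is unknown, $\phi_k\in\mathbb R^m$ is the regressor, and $e_{k+1}$ is the noise. The output $y_{k+1}$ is seen only through

$$S_k(x)=\begin{cases}L_k, & x<l_k,\\ x, & l_k\le x\le u_k,\\ U_k, & x>u_k.\end{cases} \tag{2}$$

Under feedback, the regressors are in general neither independent nor stationary. Without saturation, least squares can be analyzed for such data with a quadratic Lyapunov function and a determinant estimate ([3]–[5]). Bercu and Duflo [6] and Guo [7] studied least squares with logarithmic weights, which keep this Lyapunov function bounded without any excitation.

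For binary and saturated observations, projected algorithms with bounded regressors were analyzed in [8] and [9]. Zhang and Guo [1] then used logarithmic weights to remove both the projection and the boundedness of the regressors. Later projected algorithms for nonlinear systems appear in [10], which follows the same term-by-term method of proof as [1], and in [11], which uses similar weights. We know of no proof for the algorithm of [1] other than the original one.

That proof has two parts. The first bounds the Lyapunov function along sample paths. It applies a martingale estimation theorem from [5] three times, uses a noise moment of order greater than two, and refers to [7] for the summability of the gains. The second part deduces the regret bound through a case distinction, a generalized inverse of a gain function, a time-varying truncation level, and Hölder's inequality.

We simplify both parts, keeping the algorithm and the conclusions unchanged.

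- We take the conditional expectation of a one-step identity before summing. Only the mean and variance of the prediction error then enter, and the three martingale sums never arise. The maximal inequality for a nonnegative supermartingale finishes this part.
- We truncate the regressors at a fixed level. The resulting one-line inequality gives both the regret theorem and the convergence rate under persistent excitation (PE).

The ingredients have known sources. The Lyapunov function and the summation of the gains come from [3], [4], [6] and [7]. Compensating a conditional drift inequality to obtain a supermartingale is the idea of Robbins and Siegmund [12], and dividing by a nondecreasing sequence is a familiar accompanying device. Their theorem was applied to a Newton algorithm for logistic regression in [13], and to a scalar-gain gradient algorithm covering saturated models in [14]. Fixed-level truncation occurs in [1] itself, in the proof of the PE corollary. Our contribution is to combine these into a direct proof of all the results of [1].

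Section II lists the assumptions, and Section III states the algorithm and the results. Section IV contains the complete proofs. Section V gives the example, and Section VI concludes.

## II. NOTATIONS AND ASSUMPTIONS

**Notations.** The symbol $\|\cdot\|$ stands for the Euclidean vector norm and the induced matrix norm, and $\lambda_{\min}\{\cdot\}$ for the smallest eigenvalue. A filtration $\{\mathscr F_k\}$ is fixed throughout. As usual, conditional moments of functions of $e_{k+1}$ are computed from a regular conditional distribution given $\mathscr F_k$, with $\mathscr F_k$-measurable quantities held fixed.

*Assumption 1:* The sequence $\{\phi_k\}$ is adapted, and a bounded set $D\subset\mathbb R^m$ containing $\theta$ is known. We write $B(D)=\sup_{x\in D}\|x\|$.

*Assumption 2:* The four threshold sequences are known and adapted. For some finite random variable $c$ and all $k$,

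$$l_k-c\le L_k\le l_k\le u_k\le U_k\le u_k+c,\quad a.s. \tag{3}$$

*Assumption 3:* The $e_k$ are martingale differences with respect to $\{\mathscr F_k\}$, and

$$\sup_{k\ge0}\mathbb E[e_{k+1}^2\mid\mathscr F_k]<\infty,\quad a.s. \tag{4}$$

The functions $G_k(x)=\mathbb E[S_k(x+e_{k+1})\mid\mathscr F_k]$ are continuously differentiable, and almost surely, for every $M\ge0$,

$$0<\inf_{|x|\le M,\,k\ge0}G_k'(x)\le\sup_{|x|\le M,\,k\ge0}G_k'(x)<\infty. \tag{5}$$

*Remark 1:* In [1], $G_k$ is twice differentiable and (4) is required for a moment of order $\eta>2$. The assumptions of [1] therefore imply those above. The bounds in (3)–(5) may depend on the sample path and need not be integrable.

## III. MAIN RESULTS

### A. Algorithm

Let $\underline g_k$ and $\overline g_k$ be the infimum and the supremum of $G_k'(x)$ over the interval

$$|x|\le\|\phi_k\|\big(B(D)+\|\hat\theta_k\|\big). \tag{6}$$

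*Algorithm 1 ([1]):* Fix $\delta>0$, $\hat\theta_0\in D$ and $P_0>0$. For $k\ge0$, set

$$\hat\theta_{k+1}=\hat\theta_k+a_k\beta_kP_k\phi_k\big[s_{k+1}-G_k(\phi_k^T\hat\theta_k)\big], \tag{7}$$

$$P_{k+1}=P_k-a_k\beta_k^2P_k\phi_k\phi_k^TP_k,\qquad a_k=\frac1{\mu_k+\beta_k^2\phi_k^TP_k\phi_k}, \tag{8}$$

$$\beta_k=\min\Big\{\underline g_k,\ \frac{\mu_k}{2\overline g_k\phi_k^TP_k\phi_k+1}\Big\}, \tag{9}$$

$$\mu_k=\log^{1+\delta}(1+r_k),\qquad r_k=\|P_0^{-1}\|+\sum_{i=0}^k\|\phi_i\|^2. \tag{10}$$

The weights $\mu_k$ are positive and nondecreasing. Write $\tilde\theta_k=\theta-\hat\theta_k$. The regret of the predictor $\hat y_{k+1}=\phi_k^T\hat\theta_k$ is

$$R_k=\big(\mathbb E[y_{k+1}\mid\mathscr F_k]-\hat y_{k+1}\big)^2=(\phi_k^T\tilde\theta_k)^2.$$

### B. Global convergence results

The following four statements concern Algorithm 1. They are the results of [1], with the same numbering.

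*Lemma 1:* If Assumptions 1–3 hold, then

$$\tilde\theta_{n+1}^TP_{n+1}^{-1}\tilde\theta_{n+1}+\sum_{k=0}^n\frac{\beta_k^2}{\mu_k}(\phi_k^T\tilde\theta_k)^2=O(1),\quad a.s. \tag{11}$$

*Theorem 1:* Suppose that Assumptions 1–3 hold and that, for some $\alpha>2$,

$$\sum_{k=1}^n\|\phi_k\|^\alpha=O(n),\quad a.s. \tag{12}$$

Then

$$\sum_{k=0}^nR_k=o(n),\quad a.s. \tag{13}$$

*Theorem 2:* If Assumptions 1–3 hold, then

$$\|\tilde\theta_{n+1}\|^2=O\Big(\frac1{\lambda_{\min}\{P_{n+1}^{-1}\}}\Big),\quad a.s. \tag{14}$$

*Corollary 1:* In addition to the hypotheses of Theorem 1, assume the PE condition $n=O\big(\lambda_{\min}\{P_0^{-1}+\sum_{k=0}^n\phi_k\phi_k^T\}\big)$ a.s. Then

$$\|\tilde\theta_n\|^2=O\Big(\frac{\log^{1+\delta}n}{n}\Big),\quad a.s. \tag{15}$$

## IV. PROOF OF MAIN RESULTS

The only martingale result we need is Ville's inequality.

*Lemma 2 ([15]):* Let $X_k\ge0$ be adapted, with $X_0\le1$ and $\mathbb E[X_{k+1}\mid\mathscr F_k]\le X_k$. Then $\mathbb P(\sup_kX_k>1/p)\le p$ for every $p\in(0,1)$.

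*Proof:* Let $\tau$ be the first $k$ with $X_k>1/p$. The stopped process is a supermartingale, so $\mathbb P(\tau\le n)\le p\,\mathbb EX_{\min(\tau,n)}\le p$. Let $n\to\infty$. ∎

### A. Proof of Lemma 1

Rescale the regressor and the prediction error by setting

$$x_k=\frac{\beta_k\phi_k}{\sqrt{\mu_k}},\qquad \xi_{k+1}=\frac{s_{k+1}-G_k(\phi_k^T\hat\theta_k)}{\sqrt{\mu_k}}.$$

Equation (8) reads $P_{k+1}=P_k-P_kx_kx_k^TP_k/(1+x_k^TP_kx_k)$, whence $P_{k+1}x_k=a_k\mu_kP_kx_k$. By the matrix inversion formula, the algorithm takes the least squares form

$$P_{k+1}^{-1}=P_k^{-1}+x_kx_k^T,\qquad \tilde\theta_{k+1}=\tilde\theta_k-P_{k+1}x_k\xi_{k+1}. \tag{16}$$

In particular, $0<P_{k+1}\le P_k$ and $\beta_k>0$ by induction. Define the $\mathscr F_k$-measurable scalars

$$V_k=\tilde\theta_k^TP_k^{-1}\tilde\theta_k,\qquad z_k=x_k^T\tilde\theta_k,\qquad d_k=x_k^TP_{k+1}x_k.$$

Substituting (16) into $V_{k+1}$ gives

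$$V_{k+1}=V_k+z_k^2-2z_k\xi_{k+1}+d_k\xi_{k+1}^2. \tag{17}$$

*Step 1: The conditional drift.* By (17), we need only the conditional variance and mean of $\xi_{k+1}$.

Let $\Pi_k(t)$ be the point of $[l_k,u_k]$ nearest to $t$. The map $\Pi_k$ is 1-Lipschitz. The quantity $c_k=\sup_t|S_k(t)-\Pi_k(t)|$ is $\mathscr F_k$-measurable, and $c_k\le c$ by (3). Thus $|s_{k+1}-\Pi_k(\phi_k^T\theta)|\le|e_{k+1}|+c_k$, and so

$$\operatorname{Var}(s_{k+1}\mid\mathscr F_k)\le2\,\mathbb E[e_{k+1}^2\mid\mathscr F_k]+2c^2.$$

By (4), the adapted nondecreasing sequence

$$\sigma_k^2=1+\max_{i\le k}\operatorname{Var}(s_{i+1}\mid\mathscr F_i)$$

has an almost surely finite limit $\sigma^2$. Moreover, $\operatorname{Var}(\xi_{k+1}\mid\mathscr F_k)\le\sigma_k^2/\mu_k$.

Next, $\mathbb E[s_{k+1}\mid\mathscr F_k]=G_k(\phi_k^T\theta)$, and both $\phi_k^T\theta$ and $\phi_k^T\hat\theta_k$ lie in the interval (6). The mean value theorem gives $\mathbb E[\xi_{k+1}\mid\mathscr F_k]=\rho_kz_k$ for some $\rho_k\in[\underline g_k/\beta_k,\ \overline g_k/\beta_k]$. The two entries of the minimum in (9) yield, respectively,

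$$\rho_k\ge1,\qquad \rho_kd_k\le\frac{\overline g_k\beta_k\phi_k^TP_k\phi_k}{\mu_k}\le\frac12.$$

Hence $1-2\rho_k+d_k\rho_k^2\le1-\frac32\rho_k\le-\frac12$. Taking conditional expectations in (17), we obtain

$$\mathbb E[V_{k+1}\mid\mathscr F_k]\le V_k-\frac12z_k^2+\sigma_k^2\frac{d_k}{\mu_k}. \tag{18}$$

*Step 2: The sum of the gains.* By (9), $\beta_i\le\mu_i$, so $\|x_i\|^2\le\mu_k\|\phi_i\|^2$ for $i\le k$. Therefore

$$\|P_{k+1}^{-1}\|\le\max\{1,\mu_k\}\,r_k\le(1+r_k)^{2+\delta}.$$

Taking determinants in $P_i^{-1}=P_{i+1}^{-1}-x_ix_i^T$ gives

$$\det P_i^{-1}=(1-d_i)\det P_{i+1}^{-1}\le\exp(-d_i)\det P_{i+1}^{-1}.$$

Take logarithms and sum over $i\le k$ to get

$$H_k:=1+\sum_{i=0}^kd_i\le1+\log\det P_0+m(2+\delta)\log(1+r_k)\le A\log(1+r_k).$$

Since $r_k\ge\|P_0^{-1}\|>0$, the constant $A$ can be chosen to depend only on $m$, $\delta$ and $P_0$. With $H_{-1}=1$, it follows that

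$$\sum_{k=0}^\infty\frac{d_k}{\mu_k}\le A^{1+\delta}\sum_{k=0}^\infty\frac{H_k-H_{k-1}}{H_k^{1+\delta}}\le A^{1+\delta}\int_1^\infty\frac{dt}{t^{1+\delta}}=:K<\infty. \tag{19}$$

*Step 3: The supermartingale.* Set

$$W_k=\frac1{\sigma_k^2}\Big(V_k+\frac12\sum_{i<k}z_i^2\Big)+\Big(K-\sum_{i<k}\frac{d_i}{\mu_i}\Big).$$

Both brackets are nonnegative, the second by (19). Replacing $\sigma_{k+1}^2$ by $\sigma_k^2$ can only increase $W_{k+1}$, so (18) gives $\mathbb E[W_{k+1}\mid\mathscr F_k]\le W_k$. Apply Lemma 2 to $W_k/(V_0+K)$. With probability at least $1-p$,

$$V_{n+1}+\frac12\sum_{k=0}^nz_k^2\le\frac{\sigma^2(V_0+K)}{p}\qquad\text{for all }n\ge0. \tag{20}$$

Since $p\in(0,1)$ is arbitrary, $\sigma^2<\infty$ a.s., and $z_k^2=\beta_k^2(\phi_k^T\tilde\theta_k)^2/\mu_k$, this proves (11). ∎

The remaining arguments are deterministic. We fix a sample path on which (11) and the relevant hypotheses hold.

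### B. Proof of Theorem 2

By Lemma 1, $\lambda_{\min}\{P_{n+1}^{-1}\}\|\tilde\theta_{n+1}\|^2\le V_{n+1}=O(1)$. ∎

### C. Proof of Theorem 1

Since $\|\tilde\theta_k\|^2\le\|P_0\|V_k$, Lemma 1 and (12) show that

$$C=\sup_{k\ge0}\|\tilde\theta_k\|\qquad\text{and}\qquad\Gamma=\sup_{n\ge1}\frac1n\sum_{k=0}^n\|\phi_k\|^\alpha$$

are finite. Also $\|\phi_k\|^2\le1+\|\phi_k\|^\alpha$, so $r_n=O(n)$ and $\mu_n=O(\log^{1+\delta}n)$.

Fix $M>0$ and consider the times $k$ with $\|\phi_k\|\le M$. At these times the interval (6) lies in $|x|\le M(2B(D)+C)$. By (5), $\underline g_k$ is then bounded away from zero and $\overline g_k$ is bounded above, uniformly over these times. In addition, $\phi_k^TP_k\phi_k\le\|P_0\|M^2$ and $\mu_k\ge\mu_0>0$. By (9), there is thus a number $b_M>0$ such that $\beta_k\ge b_M$ whenever $\|\phi_k\|\le M$.

Consequently, for all $k\ge0$ and $v\in\mathbb R^m$,

$$(\phi_k^Tv)^2\le\frac{\mu_k}{b_M^2}(x_k^Tv)^2+\frac{\|\phi_k\|^\alpha}{M^{\alpha-2}}\|v\|^2. \tag{21}$$

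Indeed, the first term alone is an upper bound if $\|\phi_k\|\le M$, and the second alone if $\|\phi_k\|>M$.

Take $v=\tilde\theta_k$ in (21) and average over $k$:

$$\frac1n\sum_{k=0}^nR_k\le\frac{\mu_n}{n\,b_M^2}\sum_{k=0}^\infty z_k^2+\frac{C^2\Gamma}{M^{\alpha-2}}.$$

The series converges by Lemma 1, and $\mu_n/n\to0$. Letting $n\to\infty$ and then $M\to\infty$ proves (13). ∎

### D. Proof of Corollary 1

Choose $\kappa>0$ such that the eigenvalue in the PE condition is at least $\kappa n$ for all large $n$. Then choose $M$ with $\Gamma/M^{\alpha-2}\le\kappa/2$.

Let $v$ be a unit eigenvector of $P_{n+1}^{-1}$ for its smallest eigenvalue. By (16), $\sum_{k\le n}(x_k^Tv)^2\le\lambda_{\min}\{P_{n+1}^{-1}\}$. Summing (21) with this $v$ gives, for large $n$,

$$\kappa n-\|P_0^{-1}\|\le\sum_{k=0}^n(\phi_k^Tv)^2\le\frac{\mu_n}{b_M^2}\lambda_{\min}\{P_{n+1}^{-1}\}+\frac{\kappa n}2.$$

Hence $1/\lambda_{\min}\{P_{n+1}^{-1}\}=O(\mu_n/n)$, and Theorem 2 gives (15). ∎

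## V. AN EXAMPLE

The last step of the proof of Theorem 1 uses $\alpha>2$. We show that Algorithm 1 really needs this restriction.

Take $m=1$, $D=[-1,1]$, $\theta=1$, $\hat\theta_0=0$, $P_0=1$, $l_k=L_k=0$ and $u_k=U_k=1$. Let the noise be i.i.d. $N(0,1)$, with its natural filtration. Then $G_k'(x)=\mathbb P(0\le x+e_1\le1)$ is smooth, positive and independent of $k$.

Let $\phi_k=2^j$ if $k=4^j$ for some $j\ge1$, and let $\phi_k=0$ otherwise. For $n\ge4$,

$$\frac n4\le\sum_{k=0}^n\phi_k^2\le\frac{4n}3.$$

Thus Assumptions 1–3, the PE condition, and (12) with $\alpha=2$ all hold.

The estimate moves only at the times $k=4^j$. At such a time, $a_k\le1/\mu_k\le1$, $P_k\le1$, and $|s_{k+1}-G_k(\phi_k\hat\theta_k)|\le1$. Moreover,

$$\beta_k\le G_k'(-2^j)\le\mathbb P(e_1\ge2^j)\le\exp(-4^j/2).$$

By (7), for every $k$,

$$|\hat\theta_k|\le\sum_{j\ge1}2^j\exp(-4^j/2)<\frac12.$$

Hence $|\tilde\theta_k|>1/2$ for all $k$, and $\sum_{k=0}^nR_k\ge n/16$ for $n\ge4$. Both (13) and (15) fail.

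## VI. CONCLUSIONS

Under Assumptions 1–3, the parameter error bound of [1] follows from the single supermartingale $W_k$. With the moment condition (12), inequality (21) then gives the regret theorem and, under PE, the convergence rate. The shorter argument also lowers the noise requirement to bounded conditional variances and yields the time-uniform bound (20). It would be of interest to see whether it similarly shortens the analysis of the projected algorithms in [10] and [11].
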